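# Detection of Holes in High-Density Clusters by Single Linkage

Claude

*Autonomous unpublished manuscript*

Single-linkage clusters are the components of the union of Euclidean balls of volume $\rho/n$ about $n$ sample points in $R^r$. The $k$-dimensional holes of this union, for $1\le k\le r-2$, are compared with those of the high-density regions $\{f>c\}$, where the density $f$ is continuous and vanishes at infinity. Every population hole that lasts over a range of levels, however short, appears in the sample as a covered cycle linked with a distant uncovered cycle. The pair survives while $\rho$ grows by a factor depending only on $r$, except with probability exponentially small in $n^{1/r}$. For a hole lasting from level $c_1$ to below $c_2$, the factor exceeds $c_1/c_2$ in three cases: $f$ is smooth with no critical value in $[c_2,c_1]$; the hole is given by linked spheres with trivial normal bundles; or $r\le4$ and coefficients are rational. The proof bends hypersurfaces by the Nash–Kuiper theorem, and so avoids the open problem of sharp percolation of $k$-cycles. Bending also shows that cycles confined near a hypersurface have a critical density, in a lower-limit sense, that does not depend on the embedding. Linked pairs occur even where the population has no hole, but those that outlast a second constant factor are genuine.

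KEY WORDS: Single linkage; High-density clusters; Persistent homology; Percolation of cycles; Isometric embedding.

## 1. HOLES IN HIERARCHICAL CLUSTERING

Let $x_1,\dots,x_n$ be a sample from a density $f$ on $R^r$. Write $U_n(\rho)$ for the union of the open Euclidean balls of volume $\rho/n$ about the sample points, and $V_n(\rho)$ for the complement of its closure. As $\rho$ grows, the components of $U_n(\rho)$ form the single-linkage hierarchy. The population counterpart of $U_n(\rho)$ is the high-density region $A_c=\{f>c\}$.

Hartigan (1981) observed that $U_n(\rho)$ is a level set of the inconsistent nearest neighbor density estimate, and asked whether it nevertheless finds the components of $A_c$. He proved that it does when the valley between them is deep enough, and conjectured a single critical density for percolation, which would allow valleys of any depth. That program was completed by Penrose (1995) and Penrose and Pisztora (1996).

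A cluster may also be a ring or a shell, or have holes of higher dimension. These are described by the homology groups $H_k(A_c)$. The groups $H_k(U_n(\rho))$, followed as $\rho$ grows, are the Čech persistent homology of the sample, of which single linkage is the case $k=0$. This paper takes up Hartigan's question for $1\le k\le r-2$. Does the unsmoothed union of balls find a hole when the density inside the hole is only slightly lower than the density around it? The usual consistency theorems do not answer this, since they first smooth over a growing number of neighbors (Chaudhuri and Dasgupta 2010; Bobrowski, Mukherjee, and Taylor 2017).

To show a hole, the balls must cover a large $k$-cycle. They must also leave uncovered a cycle of dimension
$$l=r-1-k$$
that links the first and keeps it from being filled. The known critical densities settle the first requirement for $k=1$, but not for general $k$.

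On the flat torus, Bobrowski and Skraba (2020) place the appearance of large $k$-cycles between two constants. They prove the constants equal for $k=1$, and conjecture that they are always equal and increase strictly with $k$. Sharp transitions for related models on tori are given by Duncan, Kahle, and Schweinhart (2020) and Schweinhart and Shuman (2026), using symmetries that the contours of a density do not have. The closest result is that of Gorski (2026), who recovers the first homology of a compact manifold from a supercritical geometric graph by discarding short cycles.

The argument here needs no critical density. On a fixed hypersurface, either the covered part contains the $k$-cycle or the uncovered part contains the $l$-cycle. At a median radius, each happens with probability at least one half. A large copy of the hypersurface can be crumpled, almost without stretching, into the region of high density, and another copy into the region of low density. The sample sees nearly the same geometry along each copy as along the original. Many parallel copies fit side by side, and they turn probability one half into near certainty.

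Theorem 3 is the detection result, and Theorem 4 describes false holes. The full analogue of Hartigan's conjecture is not proved. Theorem 1 gives a version of it for cycles confined to thin neighborhoods.

## 2. CYCLES NEAR A HYPERSURFACE

Throughout, $r\ge3$ and $1\le k\le r-2$, so that $l\ge1$. Homology is singular homology with coefficients in a fixed field; see Hatcher (2002) for the duality theorems used. A subset $S$ of a space $G$ *carries* $\alpha\in H_k(G)$ if some cycle in $S$ represents $\alpha$.

Let $\Sigma$ be a compact oriented smooth manifold of dimension $r-1$, without boundary and not necessarily connected. Give it a Riemannian metric, give $\Sigma\times R$ the product metric, and identify $\Sigma$ with $\Sigma\times\{0\}$. The last coordinate is called *height*.

Take a Poisson process of intensity $N$ on $\Sigma\times R$. Define $s$ by $v_rs^r=\rho/N$, where $v_r$ is the volume of the Euclidean unit ball. Let $O(N,\rho)$ be the union of the open balls of radius $s$ about the Poisson points, and let $V(N,\rho)$ be the complement of its closure. A cycle in either set stays there under small displacements of the points, so the carrying events below are measurable.

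**Lemma 1.** There are constants $0<\rho_-<\rho_+$, depending only on $r$, such that for fixed $\Sigma$ and $w\ge0$ the following holds with probability tending to one as $N\to\infty$. Neither $O(N,\rho_-)\cap(\Sigma\times[-w,w])$ nor $V(N,\rho_+)\cap\Sigma$ carries a nonzero class of positive degree.

*Proof.* Homology is a direct sum over path components, and a set of small enough diameter projects into a contractible part of $\Sigma$. It therefore suffices to exclude paths of any fixed diameter $\delta>0$. We count chains, as in Hartigan's Lemmas 2 and 3.

A covered path of diameter $\delta$ gives a chain of $m=\lfloor\delta/4s\rfloor$ distinct Poisson points with steps less than $2s$. For large $N$, a ball of radius $2s$ has volume at most $2^{r+1}\rho/N$. The expected number of such chains starting in $\Sigma\times[-w-1,w+1]$ is thus at most a constant times $N(2^{r+1}\rho)^{m-1}$. Since $m$ is of order $N^{1/r}$, this tends to zero for $\rho=\rho_-=2^{-r-2}$.

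For uncovered paths, take a maximal $s/2$-separated subset of $\Sigma$. Call one of its points empty if the ball of radius $s/4$ about it in $\Sigma\times R$ contains no Poisson point. These events are independent, and for large $N$ each has probability at most $\exp(-4^{-r}\rho/2)$. Any point of the subset within $s/2$ of an uncovered point is empty. An uncovered path of diameter $\delta$ therefore gives a chain of $m$ distinct empty points with steps at most $s$. There are $O(N)$ starting points and at most $6^r$ choices at each step. Choose $\rho_+$ with $6^r\exp(-4^{-r}\rho_+/2)\le\frac12$. ∎

**Lemma 2.** Let $\Sigma=O\cup V$ with $O$ and $V$ open. If $\chi\in H^k(\Sigma)$ vanishes on every class carried by $O$, then $V$ carries the Poincaré dual $[\Sigma]\frown\chi\in H_l(\Sigma)$.

*Proof.* The coefficients form a field, so $\chi$ restricts to zero on $O$. It is therefore represented by a cocycle that vanishes on all simplices in $O$. Subdivide a fundamental cycle until each simplex lies in $O$ or in $V$. The simplices in $O$ contribute nothing to the cap product, which is thus a cycle in $V$. ∎

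The next lemma shows that an uncovered cycle gains a fixed factor in density when it is allowed to leave the hypersurface.

**Lemma 3.** There is $\kappa_0\in(1,2]$, depending only on $r$, with the following property. For all sufficiently large $N$, all $\rho\in[\rho_-/2,\rho_+]$, and every set $\mathcal B\subset H_l(\Sigma)$,
$$P\{V(\kappa_0N,\kappa_0\rho)\cap(\Sigma\times[-s,0])\text{ carries a member of }\mathcal B\}\ \ge\ P\{V(N,\rho)\cap\Sigma\text{ carries a member of }\mathcal B\}.$$

*Proof.* Both sides use the same radius $s$. Rescale so that $s=1$, and let the intensity $\lambda$ range over $[\rho_-/2v_r,\ 2\rho_+/v_r]$. Write $B(x,t)$ for an open ball in $\Sigma$. For large $N$, balls of radius 20 are nearly Euclidean, so the constants $C$ below depend only on $r$.

Let $\omega$ be the set of Poisson points with heights in $(-2,1)$, and let $Y_0(\omega)$ be the set of points of $\Sigma$ at distance greater than 1 from $\omega$. Fix a maximal 1-separated set of *sites* in $\Sigma$. Put each site into a set $\xi$ independently with probability $u\le\frac12$. A site $z\in\xi$ is *active* if $\omega$ has no point of negative height over $B(z,4)$. Define
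$$Y(\omega,\xi)=Y_0(\omega)\cup\bigcup_{z\text{ active}}B(z,2).$$
This set shrinks when $\omega$ grows, and grows when $\xi$ grows.

The set $Y$ lifts to an uncovered set. Let $\psi(x)$ be the largest of 0 and the numbers $\min\{1,3-\operatorname{dist}(x,z)\}$ for active $z$, and send $x\in Y$ to $(x,-\psi(x))$. Points outside $\omega$ are almost surely farther than 1 from the lifted point. If $\psi(x)=0$, then $x\in Y_0$. If $\psi(x)>0$, the points of $\omega$ with negative height are at horizontal distance greater than 1. Those with positive height are also farther than 1, because either $\psi(x)=1$, or $x\in Y_0$ and the lift moves away from them.

Let $E$ be the event that $Y$ carries a member of $\mathcal B$, and put $F(\lambda,u)=P(E)$. The lift is a continuous section, so it suffices to find $u$ with $F(\kappa_0\lambda_0,u)\ge F(\lambda_0,0)$, where $\lambda_0=\rho/v_r$.

Call $p\in\Sigma\times(-2,1)$ *pivotal* if $E$ holds for $(\omega,\xi)$ and fails for $(\omega+p,\xi)$. Call a site pivotal if its membership in $\xi$ decides $E$. By Russo's formula and its Poisson version (Last and Penrose 2017, Ch. 19),
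$$-\frac{\partial F}{\partial\lambda}=I=\int P\{p\text{ pivotal}\}\,dp,\qquad \frac{\partial F}{\partial u}=J=\sum_zP\{z\text{ pivotal}\}.$$
We show that $I\le C_1J$. Let $m_x$ count the points of $\omega$ over $B(x,5)$. Let $I_M$ be the part of $I$ in which $m_x\le M$, where $x$ is the projection of $p$.

*Crowded configurations contribute little.* Let $\omega_x$ be $\omega$ with its points over $B(x,5)$ removed. Let $Y_x$ be the union of $Y_0(\omega_x)\setminus\overline{B(x,6)}$ and the balls $B(z,2)$ about sites $z\notin B(x,9)$ that are active for $\omega_x$. Whatever points are placed over $B(x,5)$, the resulting set $Y$ lies between $Y_x$ and $Y(\omega_x,\xi)$.

A point over $x$ can therefore be pivotal only on the event $Q_x$ that $Y(\omega_x,\xi)$ carries a member of $\mathcal B$ and $Y_x$ does not. This event is independent of $m_x$, so
$$I-I_M\le3\sup_xP\{m_x>M\}\int P(Q_x)\,dx.\tag{2.1}$$

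Take a maximal $\frac14$-separated subset $\{y_i\}$ of $B(x,9)$, and form the disjoint cells $D_i=B(y_i,\frac18)\times(-\frac12,0)$. Their number is bounded. If every cell is occupied, then $B(x,9)$ is covered and none of its sites is active, so $Y\subset Y_x$.

Visit the cells in turn, inserting an independent uniform point into each empty one. On $Q_x\cap\{m_x=0\}$, the event $E$ holds at the start and fails at the end, so some inserted point is pivotal. At each stage, the law of the configuration has density at most $\prod_i(1+1/(\lambda|D_i|))\le C$ with respect to the law of $\omega$. Since $P\{m_x=0\}\ge1/C$, we obtain
$$P(Q_x)\le C\int_{p\text{ over }B(x,10)}P\{p\text{ pivotal}\}\,dp.$$
Hence $\int P(Q_x)\,dx\le CI$. By (2.1), we may fix $M$, depending only on $r$, so that $I\le2I_M$.

*Uncrowded configurations give pivotal sites.* Partition $\Sigma$ into sets $\Delta_z\subset B(z,1)$. Suppose that $p$ lies over $x\in\Delta_z$, that $p$ is pivotal, and that $m_x\le M$. Let $S$ be the set of sites in $B(z,8)$, and put $\xi^0=\xi\setminus S$.

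Suppose first that $E$ fails for $(\omega,\xi^0)$. Restoring the sites of $\xi\cap S$ one at a time produces a pivotal site. Since $u\le\frac12$, removing sites does not lower the probability of a pattern on $S$. The contribution of this case, integrated over $p$, is thus at most $C\sum_{z'\in S}P\{z'\text{ pivotal}\}$.

Suppose instead that $E$ holds for $(\omega,\xi^0)$. It fails for $(\omega+p,\xi^0)$, by monotonicity. Form $\omega^*$ from $\omega+p$ by two changes over $B(z,4)$: delete the points of height less than $-1$, and reflect the remaining points of negative height across $\Sigma$. Neither change affects $Y_0$ or the sites outside $S$. Moreover, $p$ covers nothing in $\Sigma$ outside $B(z,2)$. Therefore
$$Y(\omega^*,\xi^0)=Y(\omega+p,\xi^0),\qquad Y(\omega^*,\xi^0+z)\supset Y(\omega,\xi^0),$$
and $z$ is pivotal for $(\omega^*,\xi^0)$.

There are at most $M+1$ points over $B(z,4)$. By the Mecke formula (Last and Penrose 2017, Ch. 4), absorbing $p$ into $\omega$ costs a factor at most $(M+1)/\lambda$. Deletion and reflection give a Poisson law whose density, on the configurations in question, is at most $2^{M+1}\exp(\lambda|B(z,4)|)$ with respect to the original law. Emptying $S$ costs at most $2^{|S|}$. This case therefore contributes at most $C\,P\{z\text{ pivotal}\}$.

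Summing over $z$ gives $I\le C_1J$. Hence $F(\lambda_0+u/C_1,u)$ is nondecreasing in $u$ while its arguments stay in range. Take $\kappa_0=1+\min\{1,\ v_r/(2C_1\rho_+)\}$ and $u=C_1(\kappa_0-1)\lambda_0$. ∎

*Note.* The comparison of derivatives is the enhancement method of Aizenman and Grimmett (1991). For paths, the coexistence of covered and uncovered percolation when $r\ge3$ is due to Sarkar (1997).

**Lemma 4.** Let $j$ be a smooth embedding of $\Sigma$ in an open set $G\subset R^r$, and let $K>\max\|Dj\|$ and $q>1$. There is a smooth embedding $h:\Sigma\to G$, homotopic to $j$ in $G$, such that
$$K/q<|Dh\,v|<qK\quad\text{for every unit tangent vector }v.\tag{2.2}$$

*Proof.* The theorem of Nash (1954) and Kuiper (1955) states that a smooth embedding of a closed Riemannian $(r-1)$-manifold in $R^r$ that strictly shortens all tangent vectors is a uniform limit of $C^1$ isometric embeddings. Apply it to $j$ after multiplying lengths on $\Sigma$ by $K$. A close enough approximation lies in $G$ and is homotopic to $j$ there. Embeddings are open in the $C^1$ topology, so a close smooth approximation of this map serves as $h$. ∎

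**Lemma 5.** Let $h:\Sigma\to G$ be a smooth embedding satisfying (2.2), and put $\theta=q^{2r+1}$. There are $t_0,a>0$ with the following property. Given $n$, $\rho$, $c>0$ and $w\ge0$, let $N$ be as in I or II below, and put $m=\lfloor t_0/(w+2s)\rfloor$.

The sample can be coupled with $m$ independent Poisson processes of intensity $N$ on $\Sigma\times R$, having covered and uncovered sets $O_i$ and $V_i$. There are maps $\phi_i:\Sigma\times[-w,w]\to G$, each homotopic to $h$ composed with projection, such that the following hold outside an event of probability $e^{-an}$.

I. If $f\ge c$ on $G$ and $N=ncK^r/q^{r+1}$, each $\phi_i$ sends points of $O_i(N,\rho)$ into $U_n(\theta\rho/c)$.

II. If $f\le c$ on $G$ and $N=ncK^rq^{r+1}$, each $\phi_i$ sends points of $V_i(N,\rho)$ into $V_n(\rho/(\theta c))$.

*Proof.* Let $\nu$ be a unit normal field along $h$, and put $\Phi(x,t)=h(x)+Kt\nu(x)$. For small $t_0$, the map $\Phi$ embeds $\Sigma\times(-t_0,t_0)$ in $G$, and $D\Phi$ stretches every vector by a factor between $K/q$ and $qK$.

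Choose $m$ disjoint open subintervals of length $2(w+2s)$, with midpoints $t_i$. Put $\phi_i(x,t)=\Phi(x,t_i+t)$ on the slab $|t|<w+2s$. The images of these slabs are disjoint. If only one copy is wanted, we may take $t_1=0$.

For I, use a Poisson number of observations with mean $n/q$. They form a Poisson process of intensity $nf/q$, which is contained in the sample except with probability $e^{-an}$. Its pullbacks under the $\phi_i$ are independent Poisson processes of intensity at least $(nc/q)(K/q)^r=N$. Thin them to intensity $N$, and extend them independently outside the slab.

A point of $\Sigma\times[-w,w]$ at distance less than $s$ from the $i$th process is sent to a point at distance less than $qKs$ from the sample. A ball of that radius has volume $(qK)^r\rho/N=\theta\rho/(cn)$.

For II, use a Poisson number of observations with mean $qn$. They contain the sample except with probability $e^{-an}$. The pullbacks have intensity at most $qnc(qK)^r=N$, so we may add independent points to reach intensity $N$.

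If $y\in V_i$ has height in $[-w,w]$, then some ball about $y$ of radius $s'\in(s,2s)$ is empty. Its image contains no sample point. The image contains the Euclidean ball of radius $Ks'/q$ about $\phi_i(y)$, because a segment from $\phi_i(y)$ to the boundary of the image pulls back to a path of length at least $s'$. Finally, $(K/q)^r\rho/N=\rho/(\theta cn)$. ∎

Bending alone gives a critical density that is independent of shape.

**Theorem 1.** Let $\gamma\in H_k(\Sigma)$ be nonzero. There is a constant $\rho_\gamma\in(0,\infty)$, depending only on the smooth manifold $\Sigma$ and on $\gamma$, with the following property. Let $j$ be any smooth embedding of $\Sigma$ in $R^r$, and let $f$ be continuous. Let $P_n(w)$ be the probability that, within the open $w$-neighborhood of $j(\Sigma)$, the set $U_n(\rho)$ carries $j_*\gamma$.

I. If $\rho f>\rho_\gamma$ on $j(\Sigma)$, then $P_n(w)\to1$ for every $w>0$.

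II. If $\rho f<\rho_\gamma$ on $j(\Sigma)$, then $\liminf_nP_n(w)\to0$ as $w\to0$.

*Proof.* Let $p(N,\rho,w)$ be the probability that $O(N,\rho)\cap(\Sigma\times[-w,w])$ carries $\gamma$. Call $\rho$ *sufficient* if, for some metric on $\Sigma$,
$$\eta=\inf_{w>0}\ \liminf_{N\to\infty}p(N,\rho,w)>0.$$
Let $\rho_\gamma$ be the infimum of the sufficient values. By Lemma 1, $\rho_\gamma\ge\rho_-$.

If $\Sigma\cap O(N,2\rho_+)$ does not carry $\gamma$, some nonzero $\chi$ vanishes on all that it carries. By Lemma 2, $\Sigma\cap V(N,\rho_+)$ then carries a nonzero class of degree $l$. Lemma 1 now gives $\rho_\gamma\le2\rho_+$.

For I, choose a sufficient $\rho_0$, an open set $G\supset j(\Sigma)$ inside the $w$-neighborhood, and constants $c,q$ such that $f\ge c$ on $G$ and $\theta\rho_0/c\le\rho$. Use the metric that makes $\rho_0$ sufficient, and apply Lemmas 4 and 5 with thickness $w'>0$. The class is carried if any one of the independent copies carries it. Thus
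$$\limsup_n\,(1-P_n(w))\le(1-\eta)^{\lfloor t_0/2w'\rfloor}.$$
Now let $w'\to0$.

For II, choose $c,q,\rho_1,\rho_2$ such that $f\le c$ near $j(\Sigma)$ and $\theta c\rho<\rho_1<\rho_2<\rho_\gamma$. Give $\Sigma$ the metric induced by $j$. Apply part II of Lemma 5 with $h=j$, $K=1$, and one copy centered at height zero. For small $w$ and large $n$, this gives
$$P_n(w)\le p(N_n,\rho_1,w)+e^{-an},\qquad N_n=ncq^{r+1}.$$
For large $n$ and $N_n\le N\le N_{n+1}$, we have $p(N_n,\rho_1,w)\le p(N,\rho_2,w)$, since both the intensity and the radius increase. The result follows because $\rho_2$ is not sufficient. ∎

*Conjecture.* For a given coefficient field, $\rho_\gamma$ depends only on $r$ and $k$. Below this density, $U_n(\rho)$ carries no nonzero class of a fixed compact region with smooth boundary, with probability tending to one.

This is the Euclidean counterpart of the conjecture of Bobrowski and Skraba (2020). The next theorem takes its place in the consistency proof.

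Call sets $\mathcal A\subset H_k(\Sigma)$ and $\mathcal B\subset H_l(\Sigma)$ of nonzero classes *complementary* if, whenever $\Sigma=O\cup V$ with $O$ and $V$ open, either $O$ carries a member of $\mathcal A$ or $V$ carries a member of $\mathcal B$.

**Theorem 2.** There is $\kappa>1$, depending only on $r$, with the following property. Let $j_1,j_2$ be smooth embeddings of $\Sigma$ in open sets $G_1,G_2\subset R^r$. Let $\mathcal A,\mathcal B$ be complementary, and let $c_1,c_2>0$.

There are $a>0$ and nonrandom $\tau_n\in[\rho_-,2\rho_+]$ such that, for all large $n$ and every density with $f\ge c_1$ on $G_1$ and $f\le c_2$ on $G_2$, both of the following hold with probability at least $1-\exp(-an^{1/r})$.

I. $G_1\cap U_n(\tau_n/c_1)$ carries a member of $j_{1*}\mathcal A$.

II. $G_2\cap V_n(\kappa\tau_n/c_2)$ carries a member of $j_{2*}\mathcal B$.

*Proof.* Put $\kappa=\sqrt{\kappa_0}$, and choose $q$ so that $\theta=q^{2r+1}$ satisfies $\theta^4=\kappa$. Fix a metric on $\Sigma$. Choose $K_1,K_2$, large enough for Lemma 4 to apply to $j_1,j_2$, such that
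$$N=nc_1K_1^r/q^{r+1}\quad\text{satisfies}\quad\kappa_0N=nc_2K_2^rq^{r+1}.$$
Let
$$T=\inf\{\rho:\ \Sigma\cap O(N,\rho)\text{ carries a member of }\mathcal A\}.$$

If $\rho<\rho'<T$, the open sets $\Sigma\cap O(N,\rho')$ and $\Sigma\cap V(N,\rho)$ cover $\Sigma$. Hence $\Sigma\cap V(N,\rho)$ carries a member of $\mathcal B$ whenever $\rho<T$. By Lemma 1, a median $\sigma$ of $T$ lies in $[\rho_-,\rho_+]$ for large $n$. Put $\tau_n=\theta^2\sigma$.

With probability at least $\frac12$, the set $\Sigma\cap O(N,\theta\sigma)$ carries a member of $\mathcal A$. Bend $\Sigma$ into $G_1$ by Lemma 4, and apply part I of Lemma 5 with $w=0$. Conclusion I fails with probability at most $2^{-m}+e^{-an}$.

With probability at least $\frac12$, the set $\Sigma\cap V(N,\sigma/\theta)$ carries a member of $\mathcal B$. By Lemma 3, the same is true of $V(\kappa_0N,\kappa_0\sigma/\theta)\cap(\Sigma\times[-s,0])$. Bend $\Sigma$ into $G_2$, and apply part II of Lemma 5 with $w=s$. Since $\kappa_0\sigma/\theta^2=\kappa\tau_n$, the probability that conclusion II fails has a bound of the same form.

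In both applications $s=O(n^{-1/r})$, so $m$ is at least a constant times $n^{1/r}$. Decreasing $a$ gives the stated bound. ∎

## 3. CONSISTENCY FOR HOLES

Let $G_1,G_2$ be open sets at positive distance from each other, and let $\alpha\in H_k(G_1)$. Say that $\alpha$ is *detected with ratio $R$ on $(G_1,G_2)$* if there are $a>0$ and nonrandom $\rho_n$, bounded away from 0 and $\infty$, such that for large $n$, with probability at least $1-\exp(-an^{1/r})$,

- $G_1\cap U_n(\rho_n)$ contains a cycle representing $\alpha$, and
- $G_2\cap V_n(R\rho_n)$ contains an $l$-cycle having nonzero linking number with $\alpha$.

The covered cycle is then nonzero in $H_k(U_n(\rho))$ for all $\rho_n\le\rho\le R\rho_n$. It remains nonzero even if all of $G_1$ is added to the balls. Its survival is therefore not due to a microscopic hole lying beside it. The positive distance between $G_1$ and $G_2$ plays the role of the positive distance between big clusters in Hartigan's Theorem 2.

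A class in $H_k(G)$ is *simple* if it is the image of the fundamental class of $M$ under a smooth embedding $M\times R^{r-k}\to G$, where $M$ is a connected closed smooth hypersurface of $R^{k+1}$. An embedded sphere with trivial normal bundle is an example. Simple classes of degree $l$ are defined in the same way.

**Theorem 3.** Let $f$ be a continuous density on $R^r$ vanishing at infinity, let $1\le k\le r-2$, and let $\kappa>1$ be the constant of Theorem 2. Let $0<c_2<c_1$, and suppose that $\alpha\in H_k(A_{c_1})$ remains nonzero in $H_k(A_{c_2})$.

I. For every $R<\kappa$, the class $\alpha$ is detected with ratio $R$ on some pair $(G_1,G_2)$ with $A_{c_1}\subset G_1\subset A_{c_2}$.

II. If $f$ is smooth and has no critical value in $[c_2,c_1]$, then $\alpha$ is detected with ratio $\kappa c_1/c_2$ on $(A_{c_1},\{f<c_2\})$.

III. The conclusion of II holds without smoothness if $\alpha$ is a linear combination of simple classes and links a simple class of $\{f<c_2\}$.

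IV. Suppose that the coefficients are rational, and that $r\le4$ or $(r,k)=(5,2)$. Then the conclusion of II holds without smoothness for every $\alpha$ that remains nonzero in $H_k(A_c)$ for some $c\in(0,c_2)$.

*Proof.* We begin with a construction used for both I and II. Let $W$ be a compact region with smooth boundary $\Sigma$. Let $G_1\subset\operatorname{int}W$ and $G_2\supset\Sigma$ be open sets at positive distance. Suppose that a smooth embedding $g:W\to G_1$ is homotopic in $W$ to the identity. We claim that, for every nonzero $\alpha_0\in H_k(W)$ and all $b_1,b_2>0$,
$$f\ge b_1\text{ on }G_1,\quad f\le b_2\text{ on }G_2\quad\Longrightarrow\quad g_*\alpha_0\text{ is detected with ratio }\kappa b_1/b_2.\tag{3.1}$$

Let $\mathcal A$ consist of the classes of $H_k(\Sigma)$ that equal $\alpha_0$ in $W$. Let $\mathcal B$ consist of the classes of $H_l(\Sigma)$ that link $g_*\alpha_0$. Suppose that $\Sigma=O\cup V$ is an open cover and that $O$ carries no member of $\mathcal A$. Then some $\chi\in H^k(W)$ vanishes on the image of $H_k(O)$ and has $\chi(\alpha_0)\ne0$.

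By Lemma 2, $V$ carries $\beta=[\Sigma]\frown(\chi|_\Sigma)$. Up to sign, $\beta$ is the boundary of the Lefschetz dual $[W]\frown\chi\in H_{l+1}(W,\Sigma)$. The intersection number of that dual with $g_*\alpha_0$ is $\pm\chi(\alpha_0)$, so $\beta\in\mathcal B$. Thus $\mathcal A$ and $\mathcal B$ are complementary. Theorem 2, with $j_1=g|_\Sigma$ and $j_2$ the inclusion, gives (3.1).

For I, choose $b\in(c_2,c_1)$ with $\kappa b/c_1\ge R$. Choose a compact region $W$ with smooth boundary such that
$$\{f\ge c_1\}\subset\operatorname{int}W,\qquad W\subset A_b.$$
The image $\alpha_0$ of $\alpha$ in $H_k(W)$ is nonzero, since $W\subset A_{c_2}$.

Let $G_2$ be the $\delta$-neighborhood of $\Sigma$, and let $G_1$ be the set of points of $W$ farther than $2\delta$ from $\Sigma$. For small $\delta$, we have $\{f\ge c_1\}\subset G_1$, and so $f<c_1$ on $G_2$. Pushing $W$ inward along a collar of $\Sigma$ gives a map $g$ that fixes $\{f\ge c_1\}$. Apply (3.1) with $b_1=b$ and $b_2=c_1$.

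For II, the positive critical values form a closed subset of $(0,\infty)$, because $f$ vanishes at infinity. Hence there is none in a slightly larger interval $[c_2',c_1']$, with $c_2'<c_2$ and $c_1'>c_1$. Take $W=\{f\ge c_2'\}$. The gradient flow gives a diffeomorphism $g$ of $W$ onto $\{f\ge c_1'\}$ that is homotopic to the identity. It also shows that the inclusion $A_{c_1}\subset W$ is a homotopy equivalence. Therefore $\alpha=g_*\alpha_0$, where $\alpha_0$ is the image of $\alpha$ in $W$. Apply (3.1) with $G_1=A_{c_1}$ and $G_2=\{f<c_2\}$.

For III, keep these sets $G_1,G_2$. Let $\beta$ be the simple class that links $\alpha$, given by $M'\subset R^{l+1}$ and an embedding of $M'\times R^{k+1}$ in $G_2$. Let $\alpha_i$ be one of the simple classes making up $\alpha$, given by $M\subset R^{k+1}$ and an embedding of $M\times R^{l+1}$ in $G_1$. Both embeddings restrict to embeddings of $\Sigma=M\times M'$.

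Let $\mathcal A$ be the classes with nonzero projection to $H_k(M)$, and $\mathcal B$ those with nonzero projection to $H_l(M')$. They are complementary, by Lemma 2 applied to the pullback of a generator of $H^k(M)$. Theorem 2 gives numbers $\tau_{n,i}$ such that, with the required probability, $G_1\cap U_n(\tau_{n,i}/c_1)$ carries $\alpha_i$ and $G_2\cap V_n(\kappa\tau_{n,i}/c_2)$ carries $\beta$. Take $\rho_n=\max_i\tau_{n,i}/c_1$.

For IV, both $k$ and $l$ are at most 2, and both have codimension at least 2. Integral classes of these degrees in an open subset of $R^r$ are represented by embedded closed oriented curves or surfaces (Thom 1954). Each component embeds as a hypersurface in $R^2$ or $R^3$.

Each component also has trivial normal bundle. For a circle, this follows from orientability. For a surface in $R^4$, the normal Euler number is its self-intersection number, which is zero. For a surface in $R^5$, the normal bundle is stably trivial and has rank greater than 2. Thus every rational class of degree $k$ or $l$ is a combination of simple classes.

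Now choose a compact polyhedron $L$ with $\{f\ge c_2\}\subset L\subset A_c$. Since $\alpha\ne0$ in $L$, Alexander duality gives a class in $R^r\setminus L$ that links $\alpha$. One of its simple summands links $\alpha$, and III applies. ∎

*Remark.* The chain counts of Lemma 1 by themselves lose a factor of order $\rho_-/\rho_+$. Like Hartigan's theorem, they require a deep valley. In II, III, and IV there is no such loss: the sample hole lasts over a strictly larger ratio than $c_1/c_2$, however close the two levels are.

## 4. INTERPRETING BIG HOLES

Long survival alone is not evidence of a population hole. Uniform samples already contain microscopic holes whose ratios of death radius to birth radius are unbounded (Bobrowski, Kahle, and Skraba 2017). It is natural to consider only *big* holes, those in which the covered and uncovered cycles stay a fixed distance apart. Even these can be false.

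**Theorem 4.** Let $f$ be a continuous density vanishing at infinity, and let $1\le k\le r-2$.

I. Let $R<\kappa$. Every neighborhood of a point where $f>0$ contains a pair $(G_1,G_2)$ on which some class is detected with ratio $R$.

II. Fix $\delta>0$, $\rho>0$, and $\rho'>4(\rho_+/\rho_-)\rho$. Put $c_1=\rho_-/2\rho$ and $c_2=2\rho_+/\rho'$, so that $c_2<c_1$. With probability tending to one, the following holds. Whenever a $k$-cycle $z$ in $U_n(\rho)$ links an $l$-cycle $z'$ in $V_n(\rho')$ at distance at least $\delta$, the components of $z$ of diameter at least $\delta$ form a cycle in $A_{c_1}$ that does not bound in $A_{c_2}$.

*Proof.* For I, let $W$ be a closed tubular neighborhood of a small round $k$-sphere near the point. Take it so small that $f$ varies near $W$ by a factor less than $\kappa/R$. Apply (3.1), with the collar used for part I of Theorem 3.

For II, a component of either cycle with diameter less than $\delta$ bounds in a ball that misses the other cycle. Such components may be discarded without changing the linking number. By uniform continuity, choose $\delta'\le\delta$ so that $f$ changes by less than $c_2/2$ over distances up to $2\delta'$.

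Suppose that a remaining component of $z$ meets $\{f\le c_1\}$. It contains a path from the meeting point to distance $\delta'/2$. This gives a chain of $m$ sample points in $\{f\le2c_1\}$, with successive balls overlapping, where $m$ is of order $n^{1/r}$. The expected number of such chains is at most $n(2^r\rho_-)^{m-1}$, which tends to zero.

Suppose that a remaining component of $z'$ meets $\{f\ge c_2\}$. Use the separated-set argument of Lemma 1 in $R^r$. It gives a chain of $m$ disjoint empty balls, each of volume $4^{-r}\rho'/n$, in the bounded set $\{f\ge c_2/2\}$, again with $m$ of order $n^{1/r}$. Such a chain exists with probability $O(n)\,6^{rm}\exp(-m4^{-r}\rho_+)$, which tends to zero.

Outside these two events, what remains of $z$ lies in $A_{c_1}$ and links a cycle in $\{f<c_2\}$. ∎

Thus a sample from a normal density has big holes of every degree from 1 to $r-2$, although its high-density regions are convex. A test for holes modeled on Hartigan's second largest cluster test cannot simply reject whenever a big hole is found. It must also take account of how long the hole lasts.

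## 5. IMPROVING THE RESULTS

The constants $\kappa$ and $4\rho_+/\rho_-$ in Theorem 4 are far apart. A shallow hole is always present in the sample, but these results do not distinguish it from the false holes. The conjecture of Section 2 suggests that the dividing ratio is the quotient of the critical densities in degrees $k+1$ and $k$.

The factor $c_1/c_2$ has not been proved for an arbitrary hole followed through critical levels. The argument needs a single hypersurface that embeds suitably in both the high-density and the low-density region. Parts II through IV of Theorem 3 are cases in which one has been found. Nor has the bounded sequence $\tau_n$ been shown to converge.

Finally, crumpling turns the tangent plane through many directions, so the proof depends on the balls being round. It does not extend as it stands to the cubes and general distances allowed in Hartigan's deep-valley theorem.

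## REFERENCES

AIZENMAN, M., and GRIMMETT, G. (1991), "Strict Monotonicity for Critical Points in Percolation and Ferromagnetic Models," *Journal of Statistical Physics*, 63, 817–835.

BOBROWSKI, O., KAHLE, M., and SKRABA, P. (2017), "Maximally Persistent Cycles in Random Geometric Complexes," *Annals of Applied Probability*, 27, 2032–2060.

BOBROWSKI, O., MUKHERJEE, S., and TAYLOR, J.E. (2017), "Topological Consistency via Kernel Estimation," *Bernoulli*, 23, 288–328.

BOBROWSKI, O., and SKRABA, P. (2020), "Homological Percolation: The Formation of Giant k-Cycles," arXiv:2005.14011.

CHAUDHURI, K., and DASGUPTA, S. (2010), "Rates of Convergence for the Cluster Tree," *Advances in Neural Information Processing Systems*, 23.

DUNCAN, P., KAHLE, M., and SCHWEINHART, B. (2020), "Homological Percolation on a Torus: Plaquettes and Permutohedra," arXiv:2011.11903.

GORSKI, C. (2026), "Detection of First Homology via Random Geometric Graphs in the Thermodynamic Regime," arXiv:2608.25065.

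HARTIGAN, J.A. (1981), "Consistency of Single Linkage for High-Density Clusters," *Journal of the American Statistical Association*, 76, 388–394.

HATCHER, A. (2002), *Algebraic Topology*, Cambridge: Cambridge University Press.

KUIPER, N.H. (1955), "On $C^1$-Isometric Imbeddings, I and II," *Indagationes Mathematicae*, 17, 545–556, 683–689.

LAST, G., and PENROSE, M. (2017), *Lectures on the Poisson Process*, Cambridge: Cambridge University Press.

NASH, J. (1954), "$C^1$ Isometric Imbeddings," *Annals of Mathematics*, 60, 383–396.

PENROSE, M.D. (1995), "Single Linkage Clustering and Continuum Percolation," *Journal of Multivariate Analysis*, 53, 94–109.

PENROSE, M.D., and PISZTORA, A. (1996), "Large Deviations for Discrete and Continuous Percolation," *Advances in Applied Probability*, 28, 29–52.

SARKAR, A. (1997), "Co-existence of the Occupied and Vacant Phase in Boolean Models in Three or More Dimensions," *Advances in Applied Probability*, 29, 878–889.

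SCHWEINHART, B., and SHUMAN, M. (2026), "Voronoi Percolation: Topological Stability and Giant Cycles," arXiv:2601.00793.

THOM, R. (1954), "Quelques propriétés globales des variétés différentiables," *Commentarii Mathematici Helvetici*, 28, 17–86.
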